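\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Max}{\mathcal{M}}

\title{Almost-Sure Safety and Constant-Factor Optimality of Hierarchical Planning and Tracking for Fully Actuated Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The CaRT architecture first computes a deterministic safe trajectory and then lets each agent track it with an analytical robust filter. Under Brownian disturbance, its guarantee is safety at a given instant with a certain probability, and its optimality refers to an instantaneous quadratic program. We strengthen both statements for fully actuated agents without input bounds. First, we give an analytical, distributed filter that avoids all collisions at all times with probability one, for any target trajectory with positive clearance. Second, we prove that the resulting hierarchy is optimal up to a constant factor, for a cost that penalizes time, velocity, and the $q$th power of the input, $1<q<\infty$. Suppose that some centralized causal controller completes a task and avoids collisions, for one time unit beyond the horizon, with probability at least $\pi_0>0$. Then there exists a target trajectory with which our filter is safe and completes the task, up to a fixed tolerance, with probability one and at a constant multiple of the cost. This result assumes independent, uniformly nondegenerate noise, a bounded input matrix, a drift at most quadratic in the velocity, and initially separated agents. The constant depends on $q$, $\pi_0$, the tolerance, and the single-agent data. It does not depend on the number of agents, the horizon, the obstacles, or the width of the passages.
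\end{abstract}

\section{Introduction}
Teams of robots and spacecraft are commonly controlled in two layers. A planner, possibly a learned one, produces collision-free trajectories for the undisturbed dynamics, and a local controller keeps each agent close to its own trajectory. CaRT, due to Tsukamoto et al.~\cite{cart}, gives analytical filters for both layers. Its robustness theorem~\cite[Theorem~3]{cart} bounds the mean tracking error of a Lagrangian agent by some $D_{\E}$. It concludes that a margin $D_s$ gives safety at a given time with probability at least $1-D_{\E}/D_s$, and that the filter solves a pointwise Quadratic Program (QP).

This leaves open whether the entire trajectory is safe, and how much is lost by using two layers at all. A centralized controller can let agents react to each other, graze obstacles, change routes after observing the noise, and accept some risk. Our aim is to show that, under the assumptions below, these freedoms together are worth only a constant factor.

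\subsubsection*{Contributions}
All results concern fully actuated agents with bounded disturbance coefficients and unconstrained inputs (Assumption~\ref{as1}).

First, we construct an analytical robust filter that is safe for all time with probability one (Theorem~\ref{thm1}). For Lagrangian systems it needs only the hypotheses of~\cite[Theorem~3]{cart} and an initial position inside its tube. No margin has to be reserved in advance, because the filter adapts to the clearance of the target trajectory through a single time scale $\tau(t)$.

Second, we show that the noise-rejection effort of this filter, of order $\tau(t)^{-1/2}$, is needed even to stay within the clearance with a fixed probability at each separate instant (Theorem~\ref{thm2}). This holds in every $L^q$ norm with $1<q<\infty$, after an initial transient, under the growth and nondegeneracy conditions of Assumption~\ref{as2}.

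Third, under the same conditions, we compare the hierarchy with all centralized causal controllers that satisfy the true, nonconvex collision constraints with probability at least $\pi_0$ (Theorem~\ref{thm3}). This is our main result. Allowing a fixed task tolerance and one unit of slack in the horizon, some deterministic target trajectory matches any such controller up to a constant factor in the cost~\eqref{cost}. The factor is uniform in the number of agents, the horizon, and the environment. We prove that this trajectory exists; computing it is a deterministic nonconvex planning problem that we do not solve.

\subsubsection*{Related Work}
Liu et al.~\cite{tube1,tube2} replace pointwise bounds for contracting systems by tubes that contain the whole trajectory on $[0,T]$ with probability $1-\delta$. Under strong contraction their radii grow like $\sqrt{\log(T/\delta)}$, which excludes $\delta=0$ and $T=\infty$.

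Almost-sure invariance by unbounded feedback is not new in itself. It follows from the reciprocal barrier functions of Clark~\cite{clark}, with the corrected proof in~\cite{so}. Our filter uses this idea, together with the error normalization of funnel control~\cite{funnel}, the composite variable of Slotine and Li~\cite{slotine}, and the QP form of~\cite{cart}. What we add is the choice of time scale and the matching bounds on the cost. Exactly optimal invariance for certain quadratic costs is obtained from Doob's $h$-transform~\cite{wang,deangelis}. For a team, this requires a function of the joint state and yields centralized feedback.

Near-optimal separation of planning and feedback is known in the small-noise regime~\cite{separation}, also for several agents~\cite{mohamed}. Jackson and Lacker~\cite{lacker} bound the loss of distributed control for smooth convex costs. Here the noise level is fixed, the constraints are hard and nonconvex, and passages may be arbitrarily narrow. We know of no earlier constant-factor guarantee in this setting.

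The exponent $2/3$ below is the small-ball exponent of integrated Brownian motion~\cite{ks}, and the energy needed to follow a Wiener path within a band is studied in~\cite{lifshits}. Our proofs use F\"ollmer's drift~\cite{follmer,lehec}, a Whitney-type decomposition and the maximal inequality~\cite{stein}, and Glaeser's observation~\cite{glaeser} that a nonnegative function of bounded curvature has a small slope where it is small.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, $[y]^+=\max\{y,0\}$, and $|J|$ for Lebesgue measure. For $\phi\geq0$, extended by zero outside its domain, $\Max\phi(t)$ is the supremum of the averages of $\phi$ over intervals containing $t$. The Hardy--Littlewood inequality~\cite[Ch.~I]{stein} states that
\begin{equation}\label{hl}
\int(\Max\phi)^q\,dt\leq C_q\int\phi^q\,dt,\qquad 1<q<\infty .
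\end{equation}

\section{Problem Formulation}
We consider $N$ agents with states $x^i=(p^i,v^i)\in\mathbb{R}^n\times\mathbb{R}^n$, deterministic initial states, and dynamics
\begin{equation}\label{dyn}
dp^i=v^idt,\qquad dv^i=a^idt+\Sigma^i(x^i,t)\,dW^i,\qquad a^i=f^i(x^i,t)+B^i(x^i,t)u^i+w^i(x^i,t).
\end{equation}
Here $f^i,B^i$ are known, $w^i,\Sigma^i$ are unknown, and the $W^i$ are Wiener processes. The Lagrangian system
\[
M^i(p^i)\,dv^i+(C^iv^i+G^i+D^i)\,dt=(u^i+d^i)\,dt+\Gamma^idW^i
\]
of~\cite{cart} is the case $B^i=(M^i)^{-1}$, $f^i=-B^i(C^iv^i+G^i+D^i)$, $w^i=B^id^i$, $\Sigma^i=B^i\Gamma^i$.

\begin{assumption}\label{as1}
The coefficients of~\eqref{dyn} are Borel, locally bounded, and locally Lipschitz in $x^i$ uniformly on bounded time intervals. There are constants $\underline b,\sigma>0$ and $\bar w\geq 0$ with $B^iB^{i\top}\succeq\underline b^2\mathrm{I}$, $\|\Sigma^i\|_F\leq\sigma$, and $\|w^i\|\leq\bar w$.
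\end{assumption}

For Lagrangian systems, these bounds follow from the bounds on $M^i$, $d^i$, and $(M^i)^{-1}\Gamma^i$ assumed in~\cite[Theorem~3]{cart}.

There are also finitely many static obstacles $p^j$, for which we set $v^j=a^j=0$ and $\Sigma^j=0$. An \emph{object} is an agent or an obstacle. Given a safe distance $r_s>0$, the \emph{gap} between agent $i$ and object $j\neq i$ is
\[
g^{ij}=\|p^i-p^j\|-r_s .
\]
The system is \emph{safe} when all gaps are positive. We fix a tolerance $\bar\rho>0$. The next assumption is used only in statements about cost.

\begin{assumption}\label{as2}
There are constants $L,\bar b,\underline\sigma>0$ with $\|f^i\|\leq L(1+\|v^i\|^2)$, $\|B^i\|\leq\bar b$, and $\Sigma^i\Sigma^{i\top}\succeq\underline\sigma^2\mathrm{I}$. The $W^i$ are independent, and all initial gaps are at least $\bar\rho$.
\end{assumption}

The quadratic growth accommodates Coriolis forces. Let $(\mathcal F_t)$ be the augmented filtration of all the $W^i$. Components of $W^i$ that do not enter~\eqref{dyn} may serve for randomization. A \emph{causal controller} is a progressively measurable, pathwise integrable input $u=(u^1,\dots,u^N)$ together with an adapted solution of~\eqref{dyn}. It may use the past of all agents and the true $w^i,\Sigma^i$. For a fixed $q\in(1,\infty)$, its cost is
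\begin{equation}\label{cost}
J_T(u)=\sum_{i=1}^N\E\int_0^T\big(1+\|v^i\|^2+\|u^i\|\big)^q\,dt .
\end{equation}
We write $J_T(u;\mathcal S)\leq J_T(u)$ when the expectation is restricted to an event $\mathcal S$.

We also fix $\pi_0\in(0,1]$. The symbol $\lesssim$ denotes an inequality up to a factor that depends only on the \emph{data}
\begin{equation}\label{data}
n,\ q,\ \pi_0,\ r_s,\ \bar\rho,\ L,\ \underline b,\ \bar b,\ \bar w,\ \underline\sigma,\ \sigma .
\end{equation}

\subsection{Safe Target Trajectory and Its Time Scale}
Let the horizon $\mathcal I$ be $[0,T]$ or $[0,\infty)$. A \emph{safe target trajectory} is a deterministic solution $(x_d,u_d)$ of~\eqref{dyn} with $w^i=0$ and $\Sigma^i=0$, whose input is measurable and locally bounded and whose gaps $g_d^{ij}$ are positive on $\mathcal I$. It may come, for example, from a learned policy followed by the safety filter of~\cite{cart}. Its \emph{clearance} and \emph{time scale} are
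\begin{align}
\rho^i(t)&=\min\Big\{\bar\rho,\ \tfrac12\min_{j\neq i}g_d^{ij}(t)\Big\},\label{rho}\\
\tau^i(t)&=\min_{s\in\mathcal I}\Big\{\big(\rho^i(s)/\sigma\big)^{2/3}+|s-t|\Big\}.\label{tau}
\end{align}
The function $\tau^i$ is positive and $1$-Lipschitz, and
\[
\sigma(\tau^i)^{3/2}\leq\rho^i,\qquad \tau^i\leq\bar\tau:=(\bar\rho/\sigma)^{2/3}.
\]

\subsection{Pricing Safety in the Planning Layer}
In time $\tau$ the noise displaces an agent by about $\sigma\tau^{3/2}$, and cancelling this displacement takes an acceleration of about $\sigma\tau^{-1/2}$. This suggests the deterministic planning cost
\begin{equation}\label{dcost}
J^d_T=\sum_{i=1}^N\int_0^T\big(1+\|v_d^i\|^2+\|u_d^i\|+\sigma(\tau^i)^{-1/2}\big)^q\,dt .
\end{equation}
Sec.~\ref{sec3} turns any safe target trajectory into an almost surely safe controller of cost $\lesssim J_T^d$. Sec.~\ref{sec4} proves the converse: a controller that is safe with probability $\pi_0$ can be turned into a safe target trajectory with $J_T^d\lesssim J_{T+1}(u)$.

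\section{Analytical Form of an Almost Surely Safe Filter}\label{sec3}
We omit the index $i$. With $e=p-p_d$, define
\begin{equation}\label{vars}
\xi=\frac{e}{\sigma\tau^{3/2}},\qquad z=\frac{\dot e+3e/\tau}{\sigma\tau^{1/2}},\qquad A=\frac{1+\|z\|^2}{1-\|\xi\|^2}.
\end{equation}
Let $F=f(x,t)+B(x,t)u_d-\dot v_d$, which vanishes at $x=x_d$. On the tube $\|\xi\|<1$, the robust filter is
\begin{equation}\label{filter}
u_r=u_d-\Big[z^\top F+\sigma\tau^{-1/2}A\big(2\|z\|-\tfrac12\big)\Big]^+\frac{B^\top z}{\|B^\top z\|^2},
\end{equation}
with $u_r=u_d$ at $z=0$.

\begin{theorem}\label{thm1}
Suppose that Assumption~\ref{as1} holds, that $(x_d,u_d)$ is a safe target trajectory on $\mathcal I$, and that $\|\xi(0)\|<1$ for each agent. Then~\eqref{dyn} with~\eqref{filter} has a unique strong solution on $\mathcal I$, and
\begin{equation}\label{asafe}
\Prob\big[\|p^i(t)-p_d^i(t)\|<\rho^i(t)\text{ and }g^{ij}(t)>0\text{ for all }t\in\mathcal I,\ i,\ j\neq i\big]=1 .
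\end{equation}
The input~\eqref{filter} solves the always feasible QP
\begin{equation}\label{qp}
\min_u\|u-u_d\|^2\quad\text{s.t.}\quad z^\top\big(F+B(u-u_d)\big)\leq-\sigma\tau^{-1/2}A\big(2\|z\|-\tfrac12\big).
\end{equation}
For $y\geq0$ and $t\geq\bar\tau[A(0)-56]^+/4$, it satisfies
\begin{equation}\label{tail}
\|u_r-u_d\|\leq\frac{\|F\|+2\sigma\tau^{-1/2}A}{\underline b},\qquad
\Prob\Big[A(t)>69+\frac{10\bar w\tau(t)^{1/2}}{\sigma}+4y\Big]\leq\exp(-y).
\end{equation}
If Assumption~\ref{as2} also holds and $x(0)=x_d(0)$, then $J_T(u_r)\lesssim J_T^d$.
\end{theorem}
\begin{proof}
For $z\neq0$ we have $\|B^\top z\|\geq\underline b\|z\|>0$, and~\eqref{filter} is the projection of $u_d$ onto the half-space in~\eqref{qp}. For $z=0$ the constraint holds for every $u$. This proves the claim on the QP and the first bound in~\eqref{tail}.

The bracket in~\eqref{filter} is negative near $z=0$, uniformly on compact sets. Hence $u_r$ is locally Lipschitz on $\{\|\xi\|<1\}$. The sublevel sets of $A$ are compact subsets of this domain, so a unique strong solution exists up to the limit of the times $\varsigma_k=\inf\{t:A(t)\geq k\}$.

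Put $h=1-\|\xi\|^2$, $\alpha=\tau^{1/2}(F+B(u_r-u_d))/\sigma$, $\omega=\tau^{1/2}w/\sigma$, and $\bar\omega=\tau^{1/2}\bar w/\sigma$. Since $\tau$ is absolutely continuous,
\begin{align*}
\tau\dot\xi&=z-\big(3+\tfrac32\dot\tau\big)\xi,\\
dz&=\tau^{-1}\Big(\alpha+\omega+\big(3-\tfrac12\dot\tau\big)z-(9+3\dot\tau)\xi\Big)dt+\frac{\Sigma\,dW}{\sigma\tau^{1/2}} .
\end{align*}
Let $\mathcal A$ denote the drift of an It\^o process. From $|\dot\tau|\leq1$ and the constraint $2z^\top\alpha\leq-A(4\|z\|-1)$, we get
\begin{align*}
\tau\dot h&\geq-2\|z\|+3(1-h),\\
\tau\mathcal A\|z\|^2&\leq-A(4\|z\|-1)+2\bar\omega\|z\|+7\|z\|^2+24\|z\|+1 .
\end{align*}
Since $h\,\mathcal AA=\mathcal A\|z\|^2-A\dot h$ and $Ah=1+\|z\|^2$, it follows that
\[
h\tau\,\mathcal AA\leq-2A(1+\|z\|)+2\bar\omega\|z\|+10\|z\|^2+24\|z\|+4 .
\]
The last three terms sum to at most $(1+\|z\|)(10\|z\|+14)$, and $10\|z\|+14\leq\|z\|^2+39\leq A+38$. With $\kappa=(1+\|z\|)/(h\tau)$, we therefore have
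\begin{equation}\label{cir}
\mathcal AA\leq\kappa(38+2\bar\omega-A),\qquad
\frac{d\langle A\rangle}{dt}\leq\frac{4\|z\|^2}{h^2\tau}\leq2\kappa A,\qquad
\frac1\tau\leq\kappa\leq\frac{3A}{2\tau}.
\end{equation}

Let $Y=A-8\bar\omega-56$ and $H=\exp(Y/4)$. As $|\dot{\bar\omega}|\leq\bar\omega/(2\tau)\leq\kappa\bar\omega/2$, It\^o's formula gives
\[
\mathcal AH\leq\frac{\kappa H}{4}\Big(38+6\bar\omega-\frac{3A}4\Big)=-\kappa H-\frac3{16}\kappa HY .
\]
The last term is nonpositive if $Y\geq0$. If $Y<0$, then $|Y|H\leq4\exp(-1)$ and $\kappa\leq(84+12\bar\omega)/\tau$. In both cases $\mathcal AH\leq(24+4\bar\omega-H)/\tau$. For $\bar H=24+8\bar\omega$ this yields
\[
\mathcal A(H-\bar H)\leq-(H-\bar H)/\tau .
\]
Thus $\exp(\int_0^tds/\tau)(H-\bar H)$, stopped at $\varsigma_k$, is a supermartingale. In particular $\E H(t\wedge\varsigma_k)$ is bounded in $k$, while $H(\varsigma_k)\to\infty$ uniformly. Hence $\Prob[\varsigma_k\leq t]\to0$ for every $t$. The solution is global, and $\|e\|<\sigma\tau^{3/2}\leq\rho$ at all times. By~\eqref{rho}, each agent uses less than half of any target gap, which proves~\eqref{asafe}.

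Fatou's lemma gives $\E H(t)\leq\bar H(t)+H(0)\exp(-t/\bar\tau)$, which is at most $25+8\bar\omega$ for the stated $t$. Since $25+8\bar\omega\leq\exp((13+2\bar\omega)/4)$, Markov's inequality proves the second bound in~\eqref{tail}.

Finally, if $x(0)=x_d(0)$, then $A(0)=1$ and so $\E A(t)^q\lesssim1$ for all $t$. We have $\|\dot e\|^2=\sigma^2\tau\|z-3\xi\|^2\leq10\sigma^2\bar\tau A$, and Assumption~\ref{as2} gives $\|F\|\lesssim1+\|v\|^2+\|v_d\|^2+\|u_d\|$. Together with~\eqref{tail}, these bounds give $J_T(u_r)\lesssim J_T^d$.
\end{proof}

\begin{remark}
The filter does not use $\bar w$ or the actual state of any other agent. To evaluate $\tau^i(t)$, agent $i$ needs the target positions, during $[t-\bar\tau,t+\bar\tau]$, of the objects within $r_s+2\bar\rho$ of its own target position.
\end{remark}

\section{Optimality Among Causal Controllers}\label{sec4}
Assumptions~\ref{as1} and~\ref{as2} are in force throughout this section.

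\subsection{Optimality for a Given Target Trajectory}
We first consider controllers that offer a pointwise guarantee of the kind given in~\cite[Theorem~3]{cart}.

\begin{theorem}\label{thm2}
Let $p_*$ be a deterministic path, let $\rho:[0,T]\to(0,\infty)$ be continuous, and define $\tau$ from $\rho$ by~\eqref{tau}. Suppose that Assumptions~\ref{as1} and~\ref{as2} hold and that a causal controller achieves
\begin{equation}\label{weak}
\Prob\big[\|p^i(s)-p_*(s)\|\leq\rho(s)\big]\geq\pi_0\quad\text{for each }s\in[0,T].
\end{equation}
There are $c,K>0$, depending only on $q$, $\pi_0$, and $n\underline\sigma^2/\sigma^2$, such that for every deterministic integrable $a_*$,
\begin{equation}\label{lower}
\E\int_0^T\|a^i-a_*\|^qdt\geq c\int_U\big(\sigma\tau^{-1/2}\big)^qdt,\qquad U=\{t\in[0,T]:t\geq(K+1)\tau(t)\}.
\end{equation}
In particular, consider a safe target trajectory on $[0,T]$ with $x_d(0)=x(0)$ and $\|v_d^i\|,\|u_d^i\|\leq V$. If $u$ achieves~\eqref{weak} with $(p_*,\rho)=(p_d^i,\rho^i)$ for every $i$, then $J_T(u_r)\leq CJ_T(u)$, where $C$ depends only on $V$ and~\eqref{data}.
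\end{theorem}
\begin{proof}
Let $\vartheta=n\underline\sigma^2/(2\sigma^2)$. Choose $\epsilon>0$ with $\exp(1/2)(3\epsilon^2)^\vartheta\leq\pi_0/2$, and put $K=(2/\epsilon)^{2/3}$. Fix $t\in U$ and a minimizer $s$ in~\eqref{tau}. Let $\Delta=K\tau(t)$ and $t_1=s-\Delta$. Then $t_1\geq0$ and $\rho(s)\leq\sigma\tau(t)^{3/2}=\epsilon\sigma\Delta^{3/2}/2$. Integrating~\eqref{dyn} twice gives
\[
p^i(s)-p_*(s)=X(s)+\int_{t_1}^s(s-r)(a^i-a_*)\,dr,
\]
where $X(t_1)$ is $\mathcal F_{t_1}$-measurable and $dX(r)=(s-r)\Sigma^idW^i(r)$.

We bound the small-ball probability of $X(s)$ with a Gaussian test function; see~\cite{armstrong} for related martingale estimates. Put
\[
\gamma(r)=\epsilon^2\sigma^2\Delta^3+\frac{\sigma^2(s-r)^3}3,\qquad\psi=\gamma^{-\vartheta}\exp\Big(-\frac{\|X\|^2}{2\gamma}\Big).
\]
It\^o's formula gives
\[
\mathcal A\psi=(s-r)^2\psi\left(\frac{2\vartheta\sigma^2-\|\Sigma^i\|_F^2}{2\gamma}+\frac{\|\Sigma^{i\top}X\|^2-\sigma^2\|X\|^2}{2\gamma^2}\right)\leq0 .
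\]
As $\psi$ is bounded, $\E\psi(s)\leq\gamma(t_1)^{-\vartheta}$, and hence
\[
\Prob\big[\|X(s)\|\leq\epsilon\sigma\Delta^{3/2}\big]\leq\exp(1/2)\big(\gamma(s)/\gamma(t_1)\big)^\vartheta\leq\pi_0/2 .
\]
By~\eqref{weak}, with probability at least $\pi_0/2$ we must have $\int_{t_1}^s\|a^i-a_*\|dr\geq\epsilon\sigma\Delta^{1/2}/2$. Since $[t_1,s]\subset[t-(K+1)\tau(t),\,t+\tau(t)]$, on this event
\[
\Max\|a^i-a_*\|(t)\geq\frac{\epsilon\sqrt K}{2(K+2)}\,\sigma\tau(t)^{-1/2}.
\]
Taking $q$th moments, integrating over $U$, and using~\eqref{hl} proves~\eqref{lower}.

For the last claim, let constants depend on $V$. The initial gaps give $\rho^i(s)\geq\bar\rho/2-Vs$, so $\tau^i(0)\gtrsim1$. For $t\notin U$ we have $\tau^i(0)\leq\tau^i(t)+t<(K+2)\tau^i(t)$. Therefore~\eqref{lower} with $a_*=0$ gives
\[
J_T^d\lesssim NT+\sum_i\E\int_0^T\|a^i\|^qdt\lesssim J_T(u),
\]
and Theorem~\ref{thm1} completes the proof.
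\end{proof}

\subsection{Close Encounters of a Safe Controller}\label{sec4b}
We now drop the tube. Let $T$ be a positive integer, and let $u$ be a causal controller that is safe on $[0,T+1]$ on an event $\mathcal S\in\mathcal F_{T+1}$ with $\Prob[\mathcal S]\geq\pi_0$. Its mean trajectory need not be safe, since the constraints are nonconvex. We shall instead smooth one of its sample paths. This subsection bounds how often that must be done on a short time scale.

\subsubsection{Conditioning on Safety}
We use the following result of F\"ollmer~\cite{follmer,lehec}. If $\Q$ has finite relative entropy with respect to $\Prob$ on a Wiener filtration, then there is a progressively measurable $\theta$ such that $\tilde W=W-\int\theta\,dt$ is a Wiener process under $\Q$, and $\frac12\E_\Q\int\|\theta\|^2dt$ equals that entropy. For $\Q=\Prob[\,\cdot\mid\mathcal S]$, this gives
\begin{equation}\label{foll}
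dv^j=(a^j+\Sigma^j\theta^j)\,dt+\Sigma^jd\tilde W^j,\qquad\sum_j\E_\Q\int_0^{T+1}\|\theta^j\|^2dt\leq2\log\frac1{\pi_0}.
\end{equation}
Under $\Q$ the system is almost surely safe. All pathwise statements below hold $\Q$-almost surely.

Fix an agent $i$. Let $\mathcal N(t)$ consist of $i$ and the agents $j$ with $g^{ij}(t)\leq2\bar\rho$. The agents are $r_s$-separated, so comparing volumes shows that $\mathcal N(t)$ has at most $(3+4\bar\rho/r_s)^n$ elements. Define
\[
\phi_1=1+\sum_{j\in\mathcal N(t)}\big(\|a^j\|+\|v^j\|^2\big),\qquad\phi_2=\sum_{j\in\mathcal N(t)}\|\theta^j\|
\]
on $[0,T+1]$, and set both to zero elsewhere. For an interval $J$ and $\nu\in\{1,2\}$, let
\[
m_\nu(J)=|J|^{-1/2}\int_J\phi_\nu\,dt .
\]
The neighbor relation is symmetric and has bounded degree. Restoring the index $i$, we thus get
\begin{equation}\label{loads}
\sum_i\E_\Q\int(\phi_1^i)^qdt\lesssim J_{T+1}(u;\mathcal S),\qquad\sum_i\E_\Q\int(\phi_2^i)^2dt\lesssim1 .
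\end{equation}

For an object $j\neq i$, let $\hat n=(p^i-p^j)/\|p^i-p^j\|$. Then $\dot g^{ij}=\hat n^\top(v^i-v^j)$ and $\|\dot{\hat n}\|\leq\|v^i-v^j\|/r_s$. By~\eqref{foll},
\begin{equation}\label{gap}
d\dot g^{ij}=\beta\,dt+d\mu,\qquad d\mu=\hat n^\top(\Sigma^id\tilde W^i-\Sigma^jd\tilde W^j),\qquad\underline\sigma^2\leq\frac{d\langle\mu\rangle}{dt}\leq2\sigma^2,
\end{equation}
where $|\beta|\lesssim\phi_1+\phi_2$ whenever $g^{ij}\leq2\bar\rho$.

\begin{lemma}\label{lem1}
Let $J\subset[0,T+1]$ be a closed interval with $|J|\int_J\phi_1dt\leq\bar\rho^2/8$. If $g^{ij}(s)\leq\bar\rho$ for some $s\in J$, then $\int_J\|v^i-v^j\|dt\leq\bar\rho/2$, and hence $g^{ij}\leq g^{ij}(s)+\bar\rho/2$ on $J$.
\end{lemma}
\begin{proof}
Let $J'$ be the component of $\{t\in J:g^{ij}(t)\leq2\bar\rho\}$ containing $s$. On $J'$ we have $\|v^i-v^j\|^2\leq2\phi_1$, so the Cauchy--Schwarz inequality gives $\int_{J'}\|v^i-v^j\|dt\leq\bar\rho/2$. Thus $g^{ij}\leq3\bar\rho/2$ on $J'$, which forces $J'=J$ by continuity.
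\end{proof}

The next lemma shows that a close encounter forces a response.

\begin{lemma}\label{lem2}
For each $C_1>0$ there is $c_1>0$, depending only on $C_1$ and~\eqref{data}, with the following property. Define the $\mathcal F_t$-measurable events
\[
E_\nu(t,\Delta)=\Big\{\Q\big[m_\nu([t,t+\Delta])\geq c_1\,\big|\,\mathcal F_t\big]\geq c_1\Big\},\qquad\nu=1,2 .
\]
Fix $t\in[0,T]$, $\Delta\in(0,1]$, and an object $j\neq i$. Then $E_1(t,\Delta)$ or $E_2(t,\Delta)$ occurs almost surely on the event
\begin{equation}\label{close}
g^{ij}(t)\leq\bar\rho,\qquad g^{ij}(t)+\Delta\dot g^{ij}(t)\leq C_1\Delta^{3/2}.
\end{equation}
\end{lemma}
\begin{proof}
Start $\mu$ from zero at time $t$. Let $Y=\int_t^{t+\Delta}(t+\Delta-r)\,d\mu(r)$ and $\mathcal G=\{Y\leq-(C_1+1)\Delta^{3/2}\}$. For $k=k_0\Delta^{-1/2}$, tilt $\Q$ by the density
\[
R=\exp\big(-k\mu(t+\Delta)-\tfrac12k^2\langle\mu\rangle(t+\Delta)\big).
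\]
By Girsanov's theorem and~\eqref{gap}, $Y\leq Y'-k_0\underline\sigma^2\Delta^{3/2}/2$, where under the tilted measure $Y'$ has mean zero and variance at most $2\sigma^2\Delta^3/3$ given $\mathcal F_t$. For a large constant $k_0$, Chebyshev's inequality gives $\E_\Q[R1_{\mathcal G}\mid\mathcal F_t]\geq1/2$. Since $\E_\Q[R^2\mid\mathcal F_t]\leq\exp(2\sigma^2k_0^2)$, the Cauchy--Schwarz inequality yields
\[
\Q[\mathcal G\mid\mathcal F_t]\geq\tfrac14\exp(-2\sigma^2k_0^2).
\]
We take $c_1$ to be at most half of this number and at most $\bar\rho^2/8$.

Suppose that~\eqref{close} and $\mathcal G$ hold and that $m_\nu([t,t+\Delta])<c_1$ for both $\nu$. Lemma~\ref{lem1} gives $g^{ij}\leq2\bar\rho$ on $[t,t+\Delta]$, so $\int_t^{t+\Delta}|\beta|dr\lesssim c_1\Delta^{1/2}$. For $c_1$ small enough,
\[
g^{ij}(t+\Delta)\leq C_1\Delta^{3/2}+\Delta\int_t^{t+\Delta}|\beta|dr+Y<0,
\]
which contradicts safety. Hence, on~\eqref{close}, the conditional probabilities of $m_1\geq c_1$ and of $m_2\geq c_1$ sum to at least $2c_1$.
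\end{proof}

\subsubsection{Counting Bad Intervals}
Consider the dyadic intervals $I=[l,l+\lambda]\subset[0,T]$, where $\lambda=|I|\in\{1,\frac12,\frac14,\dots\}$ and $l\in\lambda\mathbb Z$. Let
\[
g^i=\min\Big\{\bar\rho,\min_{j\neq i}g^{ij}\Big\},\qquad O_I=\max_{s,t\in I}\|v^i(t)-v^i(s)\| .
\]
We call $I$ \emph{bad} for agent $i$ if
\begin{equation}\label{bad}
\min_Ig^i<4\big(3\lambda O_I+\sigma\lambda^{3/2}\big),
\end{equation}
and \emph{good} otherwise. Every dyadic ancestor of a bad interval is bad, and a safe path has finitely many bad intervals. Put $t_I=\max\{l-\lambda,0\}$, $I^*=[t_I,l+2\lambda]\subset[0,T+1]$, and
\[
Z_I=1+\lambda^{-1/2}\max_{j\in\mathcal N(t_I)}\ \max_{t\in I^*}\Big\|\int_{t_I}^t\Sigma^jd\tilde W^j\Big\| .
\]
The set $\mathcal N(t_I)$ is $\mathcal F_{t_I}$-measurable and of bounded size. The exponential martingale inequality, applied to each coordinate, therefore gives
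\begin{equation}\label{ztail}
\Q[Z_I>y\mid\mathcal F_{t_I}]\lesssim\exp(-c_2y^2),\qquad y\geq0,
\end{equation}
with $c_2>0$ depending only on~\eqref{data}.

\begin{lemma}\label{lem3}
Let $q_1=q$ and $q_2=2$. There are random families $\mathcal B_1,\mathcal B_2$ of dyadic intervals such that $\mathcal B_1$ contains all intervals of length one, $\mathcal B_1\cup\mathcal B_2$ contains all bad intervals, and
\begin{equation}\label{count}
\E_\Q\sum_{I\in\mathcal B_\nu}|I|^{1-q_\nu/2}Z_I^{q_\nu}\lesssim\E_\Q\int\phi_\nu^{q_\nu}dt,\qquad\nu=1,2 .
\end{equation}
\end{lemma}
\begin{proof}
The constants $\zeta\in(0,1/2]$ and $C_1$ are chosen in Step~1, and $E_\nu$ is then given by Lemma~\ref{lem2}. Put $I$ in $\mathcal B_\nu$ if at least one of the following holds:
\begin{itemize}
\item[(a)] $\nu=1$ and $Z_I>\zeta\lambda^{-1/8}$;
\item[(b)] $m_\nu(I^*)>Z_I^2$;
\item[(c)] $E_\nu(t_I,k^4\lambda)$ occurs for $k=\lceil Z_I\rceil$.
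\end{itemize}
Intervals of length one satisfy (a).

\emph{Step 1: the bad intervals are covered.} Let $I$ be bad, and suppose that (a) and (b) fail for both $\nu$. Write $Z=Z_I$. Then
\[
\int_{I^*}(\phi_1+\phi_2)\,dt\lesssim Z^2\lambda^{1/2},\qquad Z^2\lambda^{3/2}\leq\zeta^2 .
\]
By~\eqref{foll}, $O_I\lesssim Z^2\lambda^{1/2}$, so~\eqref{bad} gives $\min_Ig^i\lesssim Z^2\lambda^{3/2}$. Choose $\zeta$ so small that these bounds imply $\min_Ig^i<\bar\rho/2$ and $|I^*|\int_{I^*}\phi_1dt\leq\bar\rho^2/8$. Then there are an object $j$ and a time $s\in I$ with
\[
g^{ij}(s)<\bar\rho/2,\qquad g^{ij}(s)\lesssim Z^2\lambda^{3/2}.
\]
By Lemma~\ref{lem1}, $g^{ij}<\bar\rho$ on $I^*$. Thus $j$ is an obstacle or belongs to $\mathcal N(t_I)$. Also $0\notin I^*$ by Assumption~\ref{as2}, so $I^*=[l-\lambda,l+2\lambda]$.

Start $\mu$ from zero at $t_I$, and let $X(t)=\int_{t_I}^t(\Sigma^id\tilde W^i-\Sigma^jd\tilde W^j)$. Integration by parts gives $\mu=\hat n^\top X-\int\dot{\hat n}^\top X\,dr$. On $I^*$ we have $\|X\|\leq2Z\lambda^{1/2}$, and Lemma~\ref{lem1} gives $\int_{I^*}\|\dot{\hat n}\|dr\leq\bar\rho/(2r_s)$. Hence $|\mu|\lesssim Z\lambda^{1/2}$ on $I^*$.

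Let $\ell$ be the tangent line of $g^{ij}$ at $t_I$. By~\eqref{gap}, $|g^{ij}-\ell|\lesssim Z^2\lambda^{3/2}$ on $I^*$. Therefore $\ell(s)\lesssim Z^2\lambda^{3/2}$, while safety gives $-\ell\lesssim Z^2\lambda^{3/2}$ at both endpoints of $I^*$. These endpoints lie on opposite sides of $s$, at distances between $\lambda$ and $2\lambda$. It follows that
\[
|\dot g^{ij}(t_I)|\lesssim Z^2\lambda^{1/2},\qquad g^{ij}(t_I)\lesssim Z^2\lambda^{3/2}.
\]
Let $\Delta=\lceil Z\rceil^4\lambda$. Then $\lambda\leq\Delta\leq16\zeta^4\leq1$ and $Z^2\lambda^{1/2}\leq\Delta^{1/2}$. So~\eqref{close} holds at $t_I$, with a constant $C_1$ that depends only on~\eqref{data}. Only countably many pairs $(t_I,\Delta)$ can arise, and Lemma~\ref{lem2} shows that (c) holds for some $\nu$.

\emph{Step 2: the sum over (a).} There are $T/\lambda$ intervals of length $\lambda$. By~\eqref{ztail}, $\E_\Q[Z_I^q;Z_I>\zeta\lambda^{-1/8}]$ decays faster than any power of $\lambda$, uniformly in $I$. The expected sum is thus $\lesssim T\leq\int\phi_1^qdt$.

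\emph{Step 3: the sum over (b).} Write $\Phi=\Max\phi_\nu$. If $I$ satisfies (b) and $t\in I$, then $\Phi(t)\geq Z_I^2(3\lambda)^{-1/2}$. Hence $\lambda^{-1/2}\leq\sqrt3\,\Phi(t)$ and $Z_I\lambda^{-1/2}\lesssim\Phi(t)^{1/2}\lambda^{-1/4}$. Summing a geometric series over dyadic $\lambda$, we obtain
\[
\sum_{I:\,\text{(b)}}\lambda\big(Z_I\lambda^{-1/2}\big)^{q_\nu}\lesssim\int_0^T\Phi^{q_\nu/2}\sum_{\lambda:\ \lambda^{-1/2}\leq\sqrt3\Phi}\lambda^{-q_\nu/4}\,dt\lesssim\int_0^T\Phi^{q_\nu}dt .
\]

\emph{Step 4: the sum over (c).} Fix an integer $k\geq1$ and let $\Delta=k^4\lambda$. The event $E_\nu(t_I,\Delta)$ is $\mathcal F_{t_I}$-measurable. By~\eqref{ztail} and Markov's inequality,
\[
\Q\big[E_\nu(t_I,\Delta),\ \lceil Z_I\rceil=k\big]\lesssim\exp\big(-c_2(k-1)^2\big)\,\Q\big[m_\nu([t_I,t_I+\Delta])\geq c_1\big].
\]
Since $I\subset[t_I,t_I+2\Delta]$, the last event implies $\Phi\geq c_1/(2k^2\lambda^{1/2})$ on $I$. Consequently,
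\begin{align*}
\sum_I\lambda^{1-q_\nu/2}\,\Q\big[m_\nu([t_I,t_I+k^4\lambda])\geq c_1\big]
&\leq\E_\Q\int_0^T\sum_{\lambda:\ \lambda^{-1/2}\leq2k^2\Phi/c_1}\lambda^{-q_\nu/2}dt\\
&\lesssim k^{2q_\nu}\,\E_\Q\int_0^T\Phi^{q_\nu}dt .
\end{align*}
As $Z_I\leq k$ when $\lceil Z_I\rceil=k$, and $\sum_kk^{3q_\nu}\exp(-c_2(k-1)^2)<\infty$, the expected sum over (c) is $\lesssim\E_\Q\int\Phi^{q_\nu}dt$. Applying~\eqref{hl} in Steps 3 and 4 proves~\eqref{count}.
\end{proof}

\subsection{Optimality of the Hierarchy}
A \emph{task} is any set $\mathcal T$ of continuous joint position paths on $[0,T]$. It may, for example, prescribe terminal regions, waypoints, or proximity to a learned trajectory.

\begin{theorem}\label{thm3}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold, $1<q<\infty$, and $T$ is a positive integer. Let $u$ be any causal controller. Suppose that, on an event $\mathcal S\in\mathcal F_{T+1}$ with $\Prob[\mathcal S]\geq\pi_0$, it is safe on $[0,T+1]$ and its position path on $[0,T]$ belongs to $\mathcal T$.

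Then there are a path $p_{\mathcal T}\in\mathcal T$ and a safe target trajectory on $[0,T]$ with $x_d(0)=x(0)$ such that, under the distributed filter~\eqref{filter},
\[
\Prob\big[g^{ij}(t)>0\text{ and }\|p^i(t)-p^i_{\mathcal T}(t)\|<2\bar\rho\text{ for all }t\in[0,T],\ i,\ j\neq i\big]=1,
\]
and
\begin{equation}\label{main}
J_T(u_r)\lesssim J_T^d\lesssim J_{T+1}(u;\mathcal S)\leq J_{T+1}(u).
\end{equation}
The constants depend only on~\eqref{data}. They are independent of $N$, $T$, $\mathcal T$, and the number and positions of the obstacles.
\end{theorem}
\begin{proof}
Write $\bar J=J_{T+1}(u;\mathcal S)$ and note that $NT\leq\bar J/\pi_0$.

\emph{Step 1: choice of a sample path.} Apply Lemma~\ref{lem3} to every agent. By~\eqref{loads} and Markov's inequality, there is an integer $m_0\geq1$, depending only on~\eqref{data}, such that each of the bounds
\begin{align}
\sum_i\Big(\int(\phi_1^i)^qdt+\sum_{I\in\mathcal B_1^i}|I|^{1-q/2}(Z_I^i)^q\Big)&\lesssim\bar J,\label{sel1}\\
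\sum_i\Big(\int(\phi_2^i)^2dt+\sum_{I\in\mathcal B_2^i}(Z_I^i)^2\Big)&\leq m_0\label{sel2}
\end{align}
holds with $\Q$-probability at least $2/3$. Fix an outcome in $\mathcal S$, outside the null sets above, for which both hold. Its position path is $p_{\mathcal T}$. In Steps 1--3, all random quantities are evaluated at this outcome.

By~\eqref{sel2}, $\mathcal B_2^i$ has at most $m_0$ members, each with $(Z_I^i)^2\leq m_0$. Let $I\notin\mathcal B_1^i$ be bad for agent $i$. Then $I$ and all its ancestors lie in $\mathcal B_1^i\cup\mathcal B_2^i$, and its ancestor of length one lies in $\mathcal B_1^i$. Hence some ancestor $I'\in\mathcal B_1^i$ has $|I'|\leq2^{m_0}|I|$, and
\[
|I|^{1-q/2}(Z_I^i)^q\leq(2^{m_0}m_0)^{q/2}\,|I'|^{1-q/2}(Z_{I'}^i)^q .
\]
There are at most $m_0$ such intervals $I$. Let $\mathcal B^i$ be the union of $\mathcal B_1^i$ and the bad intervals of agent $i$. By~\eqref{sel1},
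\begin{equation}\label{allbad}
\sum_i\sum_{I\in\mathcal B^i}|I|^{1-q/2}(Z_I^i)^q\lesssim\bar J .
\end{equation}

\emph{Step 2: smoothing.} The maximal good intervals of agent $i$ form a finite partition $\mathcal P^i$ of $[0,T]$. On $I=[l,l+\lambda]\in\mathcal P^i$, let $p_d^i$ be the cubic that matches $p^i$ and $v^i$ at both endpoints:
\[
p_d^i(l+\lambda y)=p^i(l)+\lambda y\,v^i(l)+(3y^2-2y^3)\,\delta_p+\lambda(y^3-y^2)\,\delta_v,\qquad0\leq y\leq1,
\]
where $\delta_p=p^i(l+\lambda)-p^i(l)-\lambda v^i(l)$ and $\delta_v=v^i(l+\lambda)-v^i(l)$. Since $\|\delta_p\|\leq\lambda O_I$ and $\|\delta_v\|\leq O_I$, on $I$ we have
\begin{equation}\label{herm}
\|p_d^i-p^i\|\leq3\lambda O_I\leq g^i/4,\qquad\|v_d^i-v^i\|\leq4O_I,\qquad\|\dot v_d^i\|\leq10\,O_I/\lambda .
\end{equation}
The path $p_d^i$ is $C^1$ and has the correct initial state. It is generated by the bounded input $u_d^i=B^{i\top}(B^iB^{i\top})^{-1}(\dot v_d^i-f^i)$, with the coefficients evaluated along $x_d^i$. By~\eqref{herm},
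\begin{equation}\label{clear}
g_d^{ij}\geq g^{ij}/2>0,\qquad\rho^i\geq g^i/4 .
\end{equation}
Thus $(x_d,u_d)$ is a safe target trajectory.

\emph{Step 3: its cost.} On a good interval $\lambda O_I\leq\bar\rho$, so $O_I^2\leq\bar\rho\,O_I/\lambda$. By~\eqref{herm} and Assumption~\ref{as2},
\[
1+\|v_d^i\|^2+\|u_d^i\|\lesssim\phi_1^i+O_I/\lambda\quad\text{on }I\in\mathcal P^i .
\]
Let $\hat I$ be the parent of $I$ if $\lambda<1$, and let $\hat I=I$ otherwise. Then $\hat I\in\mathcal B^i$, and each $\hat I$ arises at most twice. By~\eqref{sel2}, $\int_I\phi_2^idt\leq(m_0\lambda)^{1/2}$, so~\eqref{foll} gives
\[
O_I\lesssim\int_I\phi_1^i\,dt+\lambda^{1/2}Z_{\hat I}^i .
\]
Jensen's inequality on the disjoint intervals of $\mathcal P^i$, together with~\eqref{sel1} and~\eqref{allbad}, now yields
\[
\sum_i\int_0^T\big(1+\|v_d^i\|^2+\|u_d^i\|\big)^qdt\lesssim\bar J .
\]

It remains to bound the time scale. Suppose that $\tau^i(t)<\lambda$ for a dyadic $\lambda\leq1$. By~\eqref{tau}, some $s\in[0,T]$ has $|s-t|<\lambda$ and $\rho^i(s)<\sigma\lambda^{3/2}$. By~\eqref{clear} and~\eqref{bad}, a dyadic interval of length $\lambda$ containing $s$ is bad. Hence $|\{\tau^i<\lambda\}|$ is at most $3\lambda$ times the number of bad intervals of length $\lambda$, and
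\[
\sum_i\int_0^T(\tau^i)^{-q/2}dt\leq NT+\sum_i\sum_\lambda\Big(\frac\lambda2\Big)^{-q/2}\big|\{\tau^i<\lambda\}\big|\lesssim NT+\sum_i\sum_{I\in\mathcal B^i}|I|^{1-q/2}\lesssim\bar J .
\]
This proves $J_T^d\lesssim\bar J$.

\emph{Step 4: tracking.} By Theorem~\ref{thm1}, the filter is almost surely safe, has cost $\lesssim J_T^d$, and keeps each agent within $\bar\rho$ of $p_d^i$. By~\eqref{herm}, $p_d^i$ is within $\bar\rho/4$ of $p^i_{\mathcal T}$.
\end{proof}

\begin{remark}
The constants in~\eqref{main} are not optimized, and our bounds on them deteriorate as $\pi_0$, $\bar\rho$, or $\underline\sigma$ tends to zero, or as $q\to1$. The extra time unit lets Lemma~\ref{lem2} charge a controller for encounters just before time $T$. Theorem~\ref{thm3} does not assert that a particular learned trajectory is near-optimal. It identifies~\eqref{dcost} as a planning cost that captures the effect of the noise up to constants.
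\end{remark}

\section{Illustrative Examples}
Both examples concern double integrators, that is, $f^i=0$, $B^i=\mathrm I$, and $w^i=0$, under Assumptions~\ref{as1} and~\ref{as2}.

\subsection{A Single Near Miss}
Let $q=2$ and $\sigma=\bar\rho=1$. Consider an agent that starts on a target trajectory with clearance
\[
\rho(t)=\min\{1,\ \varepsilon+(t-T/2)^2\},\qquad0<\varepsilon\leq1/2 .
\]
The function $\rho^{2/3}$ is $\frac43$-Lipschitz, so $\frac34\rho^{2/3}\leq\tau\leq\rho^{2/3}$. Since $F=0$, Theorem~\ref{thm1} gives almost-sure safety with
\[
\E\int_0^T\|u_r-u_d\|^2dt\lesssim\int_0^T\rho^{-2/3}dt\lesssim T+\varepsilon^{-1/6}.
\]
For $T$ above a constant, \eqref{lower} with $a_*=u_d$ shows that this order is optimal under~\eqref{weak}. A certificate based on a constant margin, as in~\cite{cart}, must use a tube of radius at most $2\varepsilon$ throughout. By~\eqref{lower}, any controller that stays in that tube with probability $\pi_0$ at each instant has $\E\int_0^T\|u-u_d\|^2dt\gtrsim T\varepsilon^{-2/3}$.

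\subsection{Control Effort Near a Learned Trajectory}
When the agents must stay near reference paths, which need not be safe, the time and velocity terms can be removed from the cost.

\begin{corollary}
In the setting of Theorem~\ref{thm3}, let the agents be double integrators. Suppose that on $\mathcal S$ each agent stays, during $[0,T+1]$, within distance $R_0>0$ of a deterministic path of speed at most $V$. There are $C$ and $T_0$, depending only on $R_0$, $V$, and~\eqref{data}, such that for $T\geq T_0$ the filter of Theorem~\ref{thm3} satisfies
\[
\sum_i\E\int_0^T\|u_r^i\|^qdt\leq C\sum_i\E\int_0^{T+1}\|u^i\|^qdt .
\]
\end{corollary}
\begin{proof}
Let constants depend on $R_0$ and $V$, and assume that the right-hand side is finite. For $T\geq T_0$, \eqref{lower} with $\rho\equiv R_0$ and $a_*=0$ gives $T\lesssim\E\int_0^{T+1}\|u^i\|^qdt$ for each $i$.

For almost every $t\in[0,T+1]$, the number $\Phi=\Max\|u^i\|(t)$ is finite. Let $\lambda=\frac12(1+\Phi)^{-1/2}$, and compare $v^i(t)$ with its average over a subinterval of $[0,T+1]$ of length $\lambda$ that contains $t$. On $\mathcal S$ this gives
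\[
\|v^i(t)\|\leq V+2R_0/\lambda+\lambda\Phi+\Xi,
\]
where $\Xi$ is the oscillation of $\int\Sigma^idW^i$ on $[t-1,t+1]\cap[0,T+1]$. Thus $\|v^i(t)\|^2\lesssim1+\Phi+\Xi^2$, and $\E\,\Xi^{2q}\lesssim1$. By~\eqref{hl},
\[
J_{T+1}(u;\mathcal S)\lesssim NT+\sum_i\E\int_0^{T+1}\|u^i\|^qdt\lesssim\sum_i\E\int_0^{T+1}\|u^i\|^qdt ,
\]
and the claim follows from~\eqref{main}.
\end{proof}

\section{Conclusion}
For fully actuated agents with unconstrained inputs, we have replaced the pointwise probabilistic guarantee of CaRT by safety at all times with probability one, while keeping the filter analytical and distributed. Under Assumption~\ref{as2}, and up to a fixed task tolerance and one unit of time, planning with~\eqref{dcost} and tracking with~\eqref{filter} is within a constant factor, in the cost~\eqref{cost}, of every centralized causal controller that succeeds with probability $\pi_0$. The factor does not grow with the team, the horizon, or the complexity of the environment. The case $q=1$, under-actuation, and sampled-data implementation are not covered.

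\begin{thebibliography}{99}
\bibitem{cart} H. Tsukamoto, B. Rivi\`ere, C. Choi, A. Rahmani, and S.-J. Chung, ``CaRT: Certified safety and robust tracking in learning-based motion planning for multi-agent systems,'' arXiv:2307.08602, 2023.
\bibitem{tube1} Z. Liu, S. Jafarpour, and Y. Chen, ``Safety verification of nonlinear stochastic systems via probabilistic tube,'' arXiv:2503.03328, 2025.
\bibitem{tube2} Z. Liu, L. Ma, H. Yu, and Y. Chen, ``Concentration of stochastic system trajectories with time-varying contraction conditions,'' arXiv:2604.01403, 2026.
\bibitem{clark} A. Clark, ``Control barrier functions for stochastic systems,'' \emph{Automatica}, vol. 130, 109688, 2021.
\bibitem{so} O. So, A. Clark, and C. Fan, ``Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold,'' arXiv:2312.02430, 2023.
\bibitem{funnel} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control -- a survey,'' arXiv:2310.03449, 2023.
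\bibitem{slotine} J.-J. E. Slotine and W. Li, \emph{Applied Nonlinear Control}. Prentice Hall, 1991.
\bibitem{wang} W. Wang, A. M. H. Teter, M. Arcak, and A. Halder, ``Set invariance with probability one for controlled diffusion: Score-based approach,'' arXiv:2507.22385, 2025.
\bibitem{deangelis} T. De Angelis and E. Ekstr\"om, ``A class of stochastic control problems with state constraints,'' arXiv:2603.04880, 2026.
\bibitem{separation} M. Rafieisakhaei, S. Chakravorty, and P. R. Kumar, ``A near-optimal separation principle for nonlinear stochastic systems arising in robotic path planning and control,'' arXiv:1705.08566, 2017.
\bibitem{mohamed} M. N. Gul Mohamed, S. Chakravorty, and D. A. Shell, ``Experiments with tractable feedback in robotic planning under uncertainty: Insights over a wide range of noise regimes,'' arXiv:2002.10505, 2020.
\bibitem{lacker} J. Jackson and D. Lacker, ``Approximately optimal distributed stochastic controls beyond the mean field setting,'' arXiv:2301.02901, 2023.
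\bibitem{ks} D. Khoshnevisan and Z. Shi, ``Chung's law for integrated Brownian motion,'' \emph{Trans. Amer. Math. Soc.}, vol. 350, pp. 4253--4264, 1998.
\bibitem{lifshits} M. Lifshits and E. Setterqvist, ``Energy of taut strings accompanying Wiener process,'' arXiv:1405.1651, 2014.
\bibitem{follmer} H. F\"ollmer, ``An entropy approach to the time reversal of diffusion processes,'' in \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.
\bibitem{lehec} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, pp. 885--899, 2013.
\bibitem{stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton Univ. Press, 1970.
\bibitem{glaeser} G. Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable,'' \emph{Ann. Inst. Fourier}, vol. 13, pp. 203--210, 1963.
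\bibitem{armstrong} S. N. Armstrong and O. Zeitouni, ``Local asymptotics for controlled martingales,'' \emph{Ann. Appl. Probab.}, vol. 26, 2016.
\end{thebibliography}
\end{document}
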